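# Local Polynomial Support Vector Machines: Exact Risk and a Law of Period Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what is gained by raising the polynomial degree $p$ of a Local Support Vector Machine (LSVM). For the rectangular smoothing kernel and weak regularization, we find the exact asymptotic excess risk for every degree on the real line. The best rate depends on $p$ modulo 4. It is $n^{-4/5}$ for $p=1$ and all even $p$, $n^{-8/9}$ for $p=3,7,11,\dots$, and $n^{-6/7}$ for $p=5,9,13,\dots$. Hence a higher degree can give a worse rate, and LSVMs saturate even on infinitely smooth problems. We also find the exact risk of linear and quadratic LSVMs in every dimension, and of cubic and quartic LSVMs up to dimension seven.

## 1 Introduction

Suppose that $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d. examples in $\mathbb R^d\times\{-1,+1\}$, and that a new point $x$ has to be labelled. An LSVM does this by training an SVM on the examples near $x$. The method is due to Zhang et al. [2] and to Blanzieri and Melgani [3]. Ganti and Gray [1] recast it as a hinge loss version of local polynomial regression. They studied the consistency of linear fits, and suggested that fits of higher degree could be more powerful on smooth problems.

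For the squared loss this is true. On the problems studied below, with $d=1$, the sign of a local least squares fit of degree $p$ has excess risk $O(n^{-(2p+2)/(2p+3)})$ [9]. The hinge loss behaves very differently. In a small window around the decision boundary the labels are almost pure noise. The loss then acts as the constraint $|f|\le1$, and the fit is pushed to an extremal polynomial. The prediction is governed by the points where that polynomial touches $\pm1$. We obtain the following results.

- Theorem 1 (Section 3) gives the exact bias and variance terms of the excess risk for $d=1$ and every $p$. The resulting rates are:

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| exponent of $1/n$ | 4/5 | 4/5 | 8/9 | 4/5 | 6/7 | 4/5 | 8/9 | 4/5 | 6/7 |

- The same theorem identifies an equivalent kernel for each degree. For even $p$ it is nonnegative, so the LSVM is asymptotically a plain weighted vote.
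- Theorem 9 (Section 4) treats $d\ge2$. The local linear SVM has the same bias and variance constants as local linear regression. The cubic SVM loses its fourth order accuracy, and displaces the boundary in proportion to its mean curvature.

## 2 Formulation of Local Polynomial SVMs

Let $\phi$ be the feature map of the Mercer kernel $(1+\langle x,x'\rangle)^p$, and let $B$ be the unit ball of $\mathbb R^d$. At a test point $x$ the LSVM of [1] solves
$$\min_w\ \frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\big(1-y_i\langle w,\phi(x_i)\rangle\big)_+K(x_i,x,\sigma).\tag1$$
We use the rectangular smoothing kernel $K(x',x,\sigma)=\mathbf 1\{|x'-x|\le\sigma\}/(|B|\sigma^d)$. In local coordinates the solution is the polynomial $f(u)=\langle w,\phi(x+\sigma u)\rangle$. The prediction is $+1$ if $f(0)>0$ and $-1$ otherwise. We write $\mathcal E_n$ for the expected 0-1 risk of this classifier minus the Bayes risk.

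**Related Work.** Hable [4] proved universal consistency for nearest neighbour versions of LSVMs. Blaschzyk and Steinwart [5] proved upper bounds on the risk of Gaussian SVMs trained on the cells of a partition. We know of no earlier risk expansion or matching lower bound for (1). Koo et al. [6] linearized the linear SVM for a fixed distribution with a nonsingular Hessian. That theory does not apply here, since the signal in the window vanishes and the problem degenerates. That an SVM solution can be constant was observed by Rifkin et al. [7].

Exact expansions are known for kernel rules and weighted nearest neighbour rules [10, 11], and our final integration across the boundary follows those papers. Pairing a quadrature rule with Hermite interpolation goes back to Markov and Stieltjes; see [13] and Bojanic and DeVore [12]. Our polynomial $T$ is an algebraic analogue of the band-limited interpolant of the sign function studied by Vaaler [17].

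**Notation.** Let $\rho$ be the density of $x_1$. Put $g(x)=\mathbb E[y\mid x]$, $G=\rho g$ and $\rho_\pm=(\rho\pm G)/2$. The Bayes boundary is $S=\{g=0\}$. Let $\mathcal P$ be the polynomials of degree at most $p$, with norm $\|h\|=\sup_B|h|$. Integrals with no stated domain are over $B$, and $c,C$ are positive constants that may change.

For $x$ near $S$ we write $u=(u_1,u_\perp)$, with the $u_1$ axis along $\nabla g(x)$. A polynomial in one variable $t$ is also regarded as a function of $u_1$.

Put $m=\lceil p/2\rceil$, and let $k(t)$ be the volume of the slice $B\cap\{u_1=t\}$, so that $k=1$ when $d=1$. For the weight $k$, take the Gauss rule with $m+1$ nodes if $m$ is even, and the Lobatto rule with $m+2$ nodes if $m$ is odd. This rule is symmetric, has positive weights $W_z$, and has $0$ as a node. With $\mathcal N$ denoting the nonzero nodes,
$$\int_{-1}^1hk=W_0h(0)+\sum_{z\in\mathcal N}W_zh(z)\qquad(\deg h\le 2m+1).\tag2$$
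Give the interior nodes of $\mathcal N$ multiplicity two, and the nodes $\pm1$, which occur for odd $m$, multiplicity one. The total is $2m$. Let $\omega(t)$ be the product of the factors $1-t/z$ with these multiplicities. Then $\omega\ge0$ on $[-1,1]$ and $\int\omega=W_0$. Let $T$ be the Hermite interpolant of $\operatorname{sgn}t$ at these nodes. It is odd and has degree at most $2m-1$.

## 3 Exact Excess Risk on the Line

The assumptions are stated for general $d$, as they are used again in Section 4.

- **A0.** The support $\mathcal X$ is compact and convex with nonempty interior. On $\mathcal X$, the functions $\rho$ and $g$ are $C^\infty$, with $\rho>0$ and $|g|<1$.
- **A1.** $S$ is nonempty and lies in the interior of $\mathcal X$, and $\nabla g\ne0$ on $S$.
- **A2.** $\sigma\to0$ and $0<\lambda=o(\sigma^{2p+4})$. Thus the penalty does not suppress the terms of high degree. The approximation lemma of [1] likewise lets $\lambda$ vanish before $\sigma$.
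- **A3.** $n\sigma^{d+2}\to\infty$.

**Theorem 1.** *Let $d=1$ and $p\ge1$, and assume A0–A3. Then*
$$\mathcal E_n=\int_S\frac1{2|\nabla g|}\left(\frac{\int\kappa^2}{n\sigma^d}+\rho\,b^2\sigma^{2q}\right)+o\left(\frac1{n\sigma^d}+\sigma^{2q}\right),\tag3$$
*where $\int_S$ is the sum over $S$, $\kappa$ is an even polynomial with $\int\kappa=1$ that depends only on $p$, and*

| degree | $q$ | $\kappa$ | $b$ |
|---|---|---|---|
| $p=1$ | 2 | $1/2$ | $g''/6$ |
| $p$ even | 2 | $\omega/W_0$ | $\frac{G''}{2\rho}\int t^2\kappa$ |
| $p=5,9,\dots$ | 3 | see (11) | $c_p\lvert g'\rvert g''$ |
| $p=3,7,\dots$ | 4 | see (11) | $-c_p\,g^{(4)}+R_p$ |

*Here $c_p>0$ depends only on $p$, and $R_p$ depends only on the derivatives of $\rho$ and $g$ of order at most three.*

*Moreover, suppose $b$ is not identically zero on $S$. Then every tuning that satisfies A2, with or without A3, has $\liminf n^{2q/(2q+1)}\mathcal E_n>0$. The choice $\sigma\asymp n^{-1/(2q+1)}$ attains this rate.*

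### 3.1 Discussion of Theorem 1

The condition on $b$ is generic. For example, take the uniform density on $[-1,1]$ and $g(x)=(x+x^2/4+\beta x^4)/2$ with $|\beta|\le1/4$. For all but countably many $\beta$, we have $b\ne0$ for every $p$. This single quartic therefore exhibits the whole periodic table of rates.

When $4$ divides $p$, the polynomial $\kappa$ is proportional to $(P_{p/2+1}(t)/t)^2$, where $P_j$ is the Legendre polynomial. This is the *square* of the equivalent kernel of local least squares of degree $p/2$ [8]. Squaring removes the negative lobes that cancel bias. For $p=2$, $\kappa$ is the Epanechnikov kernel.

For odd $p\ge3$, the kernel $\kappa$ has order exactly four, however large $p$ is. When $p\equiv1\pmod4$, the fit also touches $\pm1$ at the two ends of the window. These contacts create a bias of order $\sigma^3$ that the equivalent kernel does not show.

### 3.2 Overview of Proof of Theorem 1

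The proof has four steps. Lemmas 2 and 3 study the problem of maximizing
$$L_s(h)=\int(u_1+s)h(u)\,du\quad\text{over }h\in\mathcal P,\ \|h\|\le1.$$
Lemmas 4 and 5 show that this is the limit of (1) at distance $s\sigma$ from $S$. At $s=0$ the limit does not determine the label, and Lemmas 6–8 find it from the optimality conditions. The last step integrates the error probability across $S$.

Lemmas 2–7 are proved for all the pairs $(d,p)$ in this paper: $d=1$, or $p\le2$, or $d\le7$ with $p\le4$.

For $d=1$ we need some standard facts [13]. Put $P=P_{m+1}$ and $\Lambda=(m+1)(m+2)$. For even $m$ let $j=0$ and $y=P$. For odd $m$ let $j=1$ and $y=\sqrt{1-t^2}\,P'$. Then
$$\big((1-t^2)y'\big)'+\Big(\Lambda-\frac j{1-t^2}\Big)y=0,\qquad\omega=\Big(\frac y{t\,y'(0)}\Big)^2,\qquad W_0=\frac{2\Lambda^j}{y'(0)^2}.\tag4$$

**Lemma 2.** *We have $1-|T|\ge c\,\omega$ on $[-1,1]$. In particular, $T''\ne0$ at the interior nodes of $\mathcal N$, and $T'(\pm1)\ne0$ if $\pm1\in\mathcal N$.*

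*Proof.* Write $\operatorname{sgn}t=\frac{2t}\pi\int_0^\infty(t^2+v^2)^{-1}dv$, and interpolate the integrand as a function of $t^2$. For $t>0$ this gives
$$1-T(t)=\omega(t)\cdot\frac{2t}\pi\int_0^\infty\frac{dv}{\omega(iv)(t^2+v^2)}.$$
Since $\omega(iv)>1$ for $v>0$, the last factor lies in $(0,1)$. It is continuous and tends to $1$ as $t\to0$. So it remains to show $T>-1$ on $[0,1]$.

If $m=1$, then $T=t$. If $m=2$, then $T=\frac32(t/z)-\frac12(t/z)^3$ with $z^2=3/(d+4)$. This exceeds $-1$ on $[0,2z)$, and $2z>1$ when $d\le7$.

For $d=1$ and any $m$, it is enough to prove $\omega\le2$. By (4), the function $((1-t^2)y')^2+(\Lambda(1-t^2)-j)y^2$ has derivative $-2\Lambda ty^2$. For $t^2\le1/2$ it follows that $|y'|\le|y'(0)|/(1-t^2)$, so $\omega\le(\operatorname{artanh}t/t)^2<2$. Next, $\Lambda P^2+(1-t^2)P'^2$ has derivative $2tP'^2$, so it is at most $\Lambda$. Hence $y^2\le\Lambda^j$. For $t^2\ge1/2$ this gives $\omega\le W_0/(2t^2)<2$. ∎

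**Lemma 3.** *(i) For odd $p$, the only maximizer of $L_0$ is $T$. For even $p$, every maximizer has the form $T+\beta\omega$, except that for $p=2$ and $d\ge2$ a term $u_\perp^\top Au_\perp$ may be added.*

*(ii) If $p\ge2$ and $s>0$, every maximizer $h$ of $L_s$ has $h(0)>0$.*

*Proof.* The average $\bar h(t)$ of $h$ over the slice $u_1=t$ is a polynomial of degree at most $p$, as one checks on monomials. By (2),
$$L_s(h)=W_0s\,\bar h(0)+\sum_{\mathcal N}W_z(z+s)\bar h(z)\le W_0s\,\bar h(0)+M,\qquad M=\sum_{\mathcal N}W_z|z+s|.\tag5$$

(i) For $s=0$, the polynomial $T$ attains this bound. So a maximizer equals $\operatorname{sgn}z$ on the slice at each $z\in\mathcal N$. Its gradient vanishes on the interior slices, so $(u_1-z)^2$ divides $h-T$. If $\pm1\in\mathcal N$, its tangential gradient vanishes at $\pm e_1$. Counting degrees gives (i).

(ii) We may assume that $h$ is univariate. Indeed, $\bar h$ solves the univariate problem. By the Hahn–Banach theorem, $L_s$ is represented on univariate polynomials by a signed measure carried by $\{|\bar h|=1\}$. On that set $h(te_1)=\bar h(t)$. So $t\mapsto h(te_1)$ is also a maximizer.

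By (5), it now suffices to find $F$ with $\|F\|\le1$ and $L_s(F)>M$. If $s\ge\max\mathcal N$, take $F=1$.

Next suppose $s\le z_1$, the smallest positive node. Let $\psi=\prod_{z\in\mathcal N}(1-t/z)$, without multiplicities. Then $\psi\in\mathcal P$ and $\psi^2\le\omega$. Lemma 2 gives $\|T+a\psi\|\le1+Ca^2$, while $L_s(T+a\psi)=M+W_0sa$. Take $a>0$ small and normalize.

The remaining case is $z_1<s<\max\mathcal N$, which requires $d=1$ and $m\ge3$. Bohman [16] constructed a symmetric random variable $\Theta$ with $\mathbb E\Theta^2=\pi^2/(4m^2)$ whose characteristic function vanishes outside $(-2m,2m)$. Define $F(\cos\theta)=\mathbb E\operatorname{sgn}(\cos(\theta+\Theta)+s)$. Then $F\in\mathcal P$ and $\|F\|\le1$. The signs of $\cos\theta+s$ and $\cos(\theta+\Theta)+s$ can differ only on two arcs of length $|\Theta|$ that end at the zeros of $\cos\theta+s$. Therefore
$$\int|t+s|-L_s(F)=\mathbb E\int_{-\pi}^\pi|\cos\theta+s|\,|\sin\theta|\,\mathbf 1\{\text{signs differ}\}\,d\theta\le\mathbb E\Theta^2 .$$

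Let $\Delta(s)=\int|t+s|-M-W_0|s|$ be the error of rule (2) on $|t+s|$. By (2), $\Delta$ is orthogonal on $[-1,1]$ to polynomials of degree at most $2m-1$. So it changes sign at least $2m$ times in $(-1,1)$. It is a monic quadratic on each gap between consecutive nodes. For even $m$ there are $m$ gaps, and $\Delta=(1-|s|)^2$ outside them. For odd $m$ there are $m+1$ gaps, and $\Delta(\pm1)=0$. In both cases each closed gap must contain two zeros. Hence $\Delta\ge-l^2/4$ on a gap of length $l$.

By (4), $Y=\sqrt{1-t^2}\,y$ satisfies
$$Y''+\Big(\frac\Lambda{1-t^2}+\frac{1-j}{(1-t^2)^2}\Big)Y=0 .$$
Sturm comparison gives $l\le\pi/\sqrt\Lambda$. Thus
$$L_s(F)-M\ge W_0z_1-\frac{\pi^2}{4\Lambda}-\frac{\pi^2}{4m^2}.$$
For $m=3$ we have $W_0=32/45$ and $z_1=\sqrt{3/7}$, and the right side is positive.

For $m\ge4$ we have $z_1^2<1/2$. Sturm comparison on $[0,z_1]$ then gives $z_1^2(\Lambda+2)\ge\pi^2(1-z_1^2)$, so $z_1\ge\pi/(m+5/2)$. The Wallis bound $P_{2i}(0)^2<1/(\pi(i+1/4))$ and (4) give $W_0>\pi/(m+2)$. Positivity now follows from
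$$\frac{m+5/2}{4(m+1)}+\frac{(m+2)(m+5/2)}{4m^2}<1,$$
whose left side decreases in $m$ and is below $0.94$ at $m=4$. ∎

We turn to the sample. Let $N=n\sigma^d$. Let $\hat\mu_\pm$ put mass $1/N$ at each point $(x_i-x)/\sigma\in B$ with $y_i=\pm1$. Its mean is $\mu_\pm=\rho_\pm(x+\sigma u)\,du$. Define
$$Z=\sup\Big|\int_Uh\,d(\hat\mu_\pm-\mu_\pm)\Big|,$$
where the supremum is over both signs, all $h\in\mathcal P$ with $\|h\|\le1$, and all subsets $U$ of $B$ of the form $\{F>0\}$ or $\{F\ge0\}$ with $F\in\mathcal P$. Let $Z'$ be the same supremum restricted to $|U|\le\sqrt\sigma$. Put $\hat A(h)=\int h\,d(\hat\mu_+-\hat\mu_-)$ and $\zeta=\hat A-\mathbb E\hat A$.

**Lemma 4.** *Uniformly in $x\in\mathcal X$, we have $\mathbb EZ^4\le CN^{-2}$ and $\mathbb EZ'=o(N^{-1/2})$.*

*Proof.* The functions involved form a VC-type class whose constants depend only on $d$ and $p$. An envelope is the indicator $I$ of the window, and $\mathbb EI\asymp\sigma^d$. Let $J$ be the uniform entropy integral and $\mathbb G_n$ the empirical process. Theorem 2.14.1 of [14] gives $\mathbb E\sup|\mathbb G_n|^4\le CJ(1)^4\,\mathbb E(\mathbb P_nI)^2$, which is the first claim. For functions with second moment below $\delta^2\mathbb EI$, Theorem 2.1 of [15] gives
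$$\mathbb E\sup|\mathbb G_n|\le CJ(\delta)\Big(1+\frac{J(\delta)}{\delta^2\sqrt{n\mathbb EI}}\Big)\sqrt{\mathbb EI}.$$
Let $n\to\infty$ and then $\delta\to0$. ∎

The next four lemmas are deterministic. They concern an arbitrary sequence of test points and samples, and we pass to subsequences freely. Write $\chi_f=\mathbf 1\{f>1\}-\mathbf 1\{f<-1\}$ and $\tau=\sigma\rho(x)|\nabla g(x)|$.

**Lemma 5.** *(i) If $g(x)/\sigma\to+\infty$ and $Z=o(g(x))$, then eventually $f\equiv1$.*

*(ii) Suppose $x\to x_*\in S$, $g(x)/(\sigma|\nabla g(x)|)\to s\in[0,\infty)$ and $Z=o(\sigma)$. Then $f$ is bounded and its limit points maximize $L_s$. If $f\not\equiv\pm1$, then $\{|f|>1\}$ has volume $O(\sigma)$ in $B$, and*
$$\int_{f>1}h\,d\mu_+-\int_{f<-1}h\,d\mu_-=\int h(u)G(x+\sigma u)\,du+\ell(h)\qquad(h\in\mathcal P)\tag6$$
*for a linear functional $\ell=\zeta+O(Z')+o(\sigma^4)$.*

*Proof.* Multiply (1) by $|B|$. Since $\|w\|\le C\sigma^{-p}\|f\|$, the penalty is a nonnegative quadratic form in $f$ of norm $o(\sigma^4)$.

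(i) The rescaled set $\mathcal X$ meets $B$ in a set containing a ball of fixed radius. On this set $\rho_-$ and $G$ are at least $c\,g(x)$. The objective at $1+e$ therefore exceeds its value at $1$ by at least
$$\int e_+\,d\hat\mu_-+\int e_-\,d(\hat\mu_+-\hat\mu_-)-o(\sigma^4)\|e\|\ge\big(c\,g(x)-3Z-o(\sigma^4)\big)\|e\| .$$

(ii) We have $(1-yf)_+=1-yf+(yf-1)_+$ and $\hat A=\tau(L_s+o(1))$. Comparing $f$ with any $F$ of norm at most one gives
$$0\le\sum_\pm\int(\pm f-1)_+\,d\hat\mu_\pm\le\hat A(f-F)+o(\sigma^4).$$
The middle term is at least $c\int(|f|-1)_+-2Z(\|f\|+1)$. Taking $F=0$ shows that $f$ is bounded and that its limit points have norm at most one. General $F$ shows that they maximize $L_s$.

If $f\not\equiv\pm1$, the sets $\{f=\pm1\}$ are Lebesgue null and have empirical mass $O(Z)$. The subgradient condition for (1) is then (6) with $\ell=\zeta+O(Z)+o(\sigma^4)$. Taking $h=f$ bounds the volume. The sets that produced the $O(Z)$ term thus have volume $O(\sigma)$, so $Z$ can be replaced by $Z'$. ∎

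Call a sequence *critical* if $x\to x_*\in S$ and $\varepsilon:=|g(x)|+\sigma^q+Z=o(\sigma)$. Along it, (6) holds eventually, because constants do not maximize $L_0$. Define
$$\Gamma=\rho(x_*)\big(g(x)+\sigma^qb(x_*)\big)+\ell(\kappa).$$
The heart of the proof is the following property.

**(P)** *Along a critical sequence with $|\Gamma|\ge c\varepsilon$, eventually $f(0)\Gamma>0$.*

When $q=2$ we may assume $\Gamma>0$, by flipping all labels. In that case we write the right side of (6) as $\tau L_0(h)+\ell_1(h)$. Taylor's formula gives $\|\ell_1\|=O(\varepsilon)$ and
$$\ell_1(\kappa)=\rho(x_*)g(x)+\frac{\sigma^2}2\int\kappa\,u^\top\nabla^2G(x_*)u+\ell(\kappa)+o(\varepsilon).\tag7$$

**Lemma 6.** *For $p=1$, (P) holds with $q=2$, $\kappa=1/|B|$ and $b=\Delta g/(2d+4)$, where $\Delta g$ is the Laplacian. Also, $f(0)>0$ eventually in Lemma 5(ii) when $s>0$.*

*Proof.* Suppose $f(0)\le0$. Then (6) applies, since $-1$ is not a maximizer. As $f$ is affine, $f(u)>1$ implies $f(-u)<-1$. So (6) with $h=1$ gives
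$$\int G(x+\sigma u)\,du+\ell(1)\le\int_{f>1}\big(\rho_+(x+\sigma u)-\rho_-(x-\sigma u)\big)=\int_{f>1}\big(G(x)+\sigma\nabla\rho\cdot u+O(\sigma^2)\big).$$
The right side is $O(\sigma^2)$. If $s>0$, the left side is at least $c\sigma$, which is a contradiction.

Along a critical sequence $f\to u_1$, so the caps $\{\pm f>1\}$ shrink to $\pm e_1$. By (6) with $h=1$ and $h=u_1$, each has volume $\sigma|\nabla g||B|/(d+2)+o(\sigma)$. The display becomes
$$\ell_1(\kappa)\le\sigma^2\,\nabla\rho\cdot\nabla g/(d+2)+o(\varepsilon).$$
On $S$ we have $\Delta G=\rho\Delta g+2\nabla\rho\cdot\nabla g$. So (7) gives $\Gamma\le o(\varepsilon)$. ∎

**Lemma 7.** *For even $p$, put $q=2$, $\kappa=\omega/W_0$ and $b=\frac1{2\rho}\int\kappa\,u^\top\nabla^2G\,u$. Along a critical sequence with $\Gamma\ge c\varepsilon$, any limit of $f$ of the form $T+\beta\omega$ has $\beta>0$. Hence (P) holds, except possibly for $p=2$ and $d\ge2$.*

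*Proof.* In the window, $\rho_\pm=\rho(x)/2+O(\sigma)$. So (6) reads
$$\frac{\rho(x)}2\int\chi_fh=\tau L_0(h)+\ell_2(h),\qquad\ell_2(h)=\ell_1(h)+O\Big(\sigma\int_{|f|>1}|h|\Big),$$
and $\|\ell_2\|=O(\varepsilon)$. Take $h=f-T$. By Lemma 2, $\chi_f(f-T)\ge c\omega$ on $\{|f|>1\}$, and $L_0(f-T)\to0$. Hence $\int_{|f|>1}\omega=o(\sigma)$. By (7), $\ell_2(\kappa)=\Gamma+o(\varepsilon)$.

We now construct solutions of the same equation with $\ell_2=0$. Let $F_0$ minimize $\frac{\rho(x)}2\int(|F|-1)_+-\tau L_0(F)$ over the odd univariate $F\in\mathcal P$. As in Lemma 5, $F_0$ exists for small $\tau$ and tends to $T$. It satisfies
$$\frac{\rho(x)}2\int\chi_{F_0}h=\tau L_0(h).\tag8$$
This holds for odd univariate $h$ by optimality, for even ones by symmetry, and for all $h\in\mathcal P$ by averaging over slices.

Taking $h=F_0$ shows that the measures $\frac{\rho(x)}{2\tau}\chi_{F_0}k\,dt$ are bounded. They concentrate on $\mathcal N$, so by (8) they converge to $\sum W_zz\,\delta_z$. Thus $|F_0|$ exceeds $1$ near every node. By Lemma 2, $|F_0|=1$ at exactly two points near each interior node, at one point near each node $\pm1$, and nowhere else.

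Call these $2m=p$ points $t_i$, and put $F=F_0+\beta_0\prod_i(1-t/t_i)$. Here $\beta_0>0$ is any constant for which $T+\beta_0\omega$ also satisfies the inequality of Lemma 2. Near each node, $F$ is strictly concave, convex or monotone in the same way as $F_0$, and it crosses $\pm1$ at the same points. Away from the nodes $|F|<1$. So $\chi_F=\chi_{F_0}$. Since $\chi_f$ is a nondecreasing function of $f$,
$$0\le\frac{\rho(x)}2\int(\chi_f-\chi_F)(f-F)=\ell_2(f-F).\tag9$$
The right side equals $(\beta-\beta_0)W_0\Gamma+o(\varepsilon)$. Hence $\beta\ge\beta_0$. Finally $f(0)\to\beta$, so Lemma 3(i) gives (P). ∎

For odd $p$, the fit is determined by the points where it crosses $\pm1$. Let $H(t_1,\dots,t_{2m})$ be the value at $0$ of the polynomial of degree at most $2m-1$ that interpolates $\operatorname{sgn}t$ at nonzero points $t_i$. This function is symmetric and odd. By Hermite's contour formula it is smooth, including where points coincide.

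Let $l_i$ be the Lagrange basis. We have the partial fraction expansion $\prod_i(1-v/t_i)^{-1}=\sum_il_i(0)(1-v/t_i)^{-1}$. For imaginary $v$ this is an identity between characteristic functions. It yields
$$H(t_1,\dots,t_{2m})=\mathbb E\operatorname{sgn}\sum_iE_i/t_i,\tag{10}$$
where the $E_i$ are independent standard exponential variables. So $\partial_iH$ is $-2/t_i^2$ times the density at $0$ of this sum plus an independent copy of $E_i/t_i$. It is strictly negative when both signs occur among the $t_i$.

At the multiset $\mathcal N$, put $\gamma_z=-\sum_{i:t_i=z}\partial_iH$. Then $\gamma_z=\gamma_{-z}>0$. For odd $p\ge3$ define
$$\kappa=\frac1{C_0}\sum_{z\in\mathcal N\cap(0,1)}\frac{4\gamma_z}{W_z\,\omega''(z)}\,h_z,\qquad h_z(t)=\frac{\omega(t)}{z^2-t^2},\tag{11}$$
with $C_0$ chosen so that $\int\kappa=1$. By (2), $\int h_z=W_0/z^2$ and $\int t^2h_z=0$. Consequently $\int t^4h_z=-\int t^2\omega$. Hence $C_0>0$, $\int t^2\kappa=0$ and $\int t^4\kappa<0$. Also, $\kappa$ vanishes on $\mathcal N$, and $C_0W_zz\,\kappa'(z)=-\gamma_z$ at the interior nodes.

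**Lemma 8.** *For $d=1$ and odd $p\ge3$, (P) holds with $q$ and $b$ as in Theorem 1.*

*Proof.* By reflection we may assume $g'(x_*)>0$. Write $G_i=G^{(i)}(x)/i!$.

*Step 1: a smooth system.* Since $f\to T$, the set $\{|f|>1\}$ consists of at most one interval near each $z\in\mathcal N$. Let it have centre $c_z$ and half-length $\sigma a_z$. Then $c_{\pm1}=\pm(1-\sigma a_{\pm1})$. Dividing (6) by $\sigma$ gives
$$\sum_z\operatorname{sgn}(z)\,a_z\int_{-1}^1\big[h\,\rho_{\operatorname{sgn}z}(x+\sigma\,\cdot)\big](c_z+\sigma a_zv)\,dv=\int h\,(G_1t+\sigma G_2t^2+\sigma^2G_3t^3)+r(h),\tag{12}$$
where $\sigma r(h)=G(x)\int h+\sigma^4G_4\int t^4h+\ell(h)+O(\sigma^5)$. In particular $\|r\|=O(\varepsilon/\sigma)$.

These are $2m$ smooth equations in the $2m$ unknowns $a_z$ and interior $c_z$, with parameters $(\sigma,x,r)$. By (2), at $(0,x_*,0)$ they have the solution $c_z=z$, $a_z=a_z^0:=g'W_z|z|$. The Jacobian there is invertible, because Hermite interpolation on $\mathcal N$ is unique. The actual $a_z$ are bounded and $c_z\to z$, so (12) forces $a_z\to a_z^0>0$.

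The implicit function theorem therefore applies. Evaluating $H$ at the crossing points gives $f(0)=\Psi(\sigma,x,r)$ for a smooth function $\Psi$. Linearizing (12) at $(0,x_*,0)$ and taking $h=\kappa$ shows that $\partial_r\Psi\cdot r=C_0\,r(\kappa)/G_1$. Since $|x-x_*|=O(\varepsilon)$,
$$\sigma f(0)=\frac{C_0}{G_1}\Big(G(x)+\sigma^4G_4\int t^4\kappa+\ell(\kappa)\Big)+\sigma\Psi(\sigma,x_*,0)+o(\varepsilon).\tag{13}$$

*Step 2: approximate symmetry.* Now set $x=x_*$ and $r=0$. The unknowns are within $O(\sigma)$ of their limits. Let $\alpha_z$ be the term of index $z$ on the left of (12) for $h=1$. Expanding in $v$ gives
$$\sum_z\alpha_zh(c_z)=\int h\,(G_1t+\sigma G_2t^2)+\sigma^2D(h)+O(\sigma^3),\tag{14}$$
where $D(h)=G_3\int t^3h-\frac16G_1\sum W_zz\,(a_z^0)^2h''(z)$. Note that $D$ vanishes on even $h$.

Put $\xi=0$ for even $m$. For odd $m$ put
$$\xi=(c_1+c_{-1})/2=-\sigma(a_1-a_{-1})/2=O(\sigma^2).$$
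Let $(\tilde\alpha,\tilde c)$ be the nearby solution of $\sum\tilde\alpha_zh(\tilde c_z)=G_1\int th+\sigma^2D(h)$, with $\tilde c_{\pm1}=c_{\pm1}-\xi$ prescribed when $m$ is odd. By local uniqueness, $\tilde\alpha_z$ and $\tilde c_z$ are odd in $z$. It follows that
$$\sum\tilde\alpha_z\tilde c_zh(\tilde c_z)=G_1\int t^2h+O(\sigma^2).$$
Indeed, both sides vanish for odd $h$, and $th\in\mathcal P$ for even $h$. So the masses $\tilde\alpha_z(1+\sigma G_2\tilde c_z/G_1)$ at the points $\tilde c_z$ also satisfy (14). By local invertibility, these masses and points differ from $(\alpha,c)$ by $O(|\xi|+\sigma^3)$.

The function $H$ is even in the half-length of each interior interval. Replacing $\sigma a_z$ by $\sigma a_z^0$ in those intervals thus changes it by $O(\sigma^3)$. Moreover, $H$ vanishes on symmetric configurations. For even $m$ we conclude that $\Psi(\sigma,x_*,0)=O(\sigma^3)$. By (12), its coefficient of $\sigma^3$ involves only derivatives of $\rho$ and $g$ of order at most three. Now (13) gives (P) with $q=4$ and $c_p=-\frac1{24}\int t^4\kappa$.

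*Step 3: the ends of the window.* Let $m$ be odd. Subtract the two instances of (14), and take $h=\omega(t)/(t-z)$ for an interior node $z$. This gives
$$c_z-\tilde c_z=\theta_z\xi+O(\sigma^3),\qquad\theta_z=\frac{4W_1|\omega'(1)|}{W_z\,\omega''(z)(1-z^2)}>0 .$$
The two outer crossing points $2c_{\pm1}\mp1$ are displaced from symmetry by $2\xi$. So all crossing points move in the same direction, and their effects cannot cancel:
$$\Psi(\sigma,x_*,0)=-C_1\xi+O(\sigma^3),\qquad C_1=4\gamma_1+\sum_{z\in\mathcal N,\,|z|<1}\gamma_z\theta_z>0 .$$
To find $\xi$, compare the two expressions
$$|\alpha_{\pm1}|=a_{\pm1}(\rho\pm\sigma\rho'+\sigma G_1)+O(\sigma^2)=\tilde\alpha_1(1\pm\sigma G_2/G_1)+O(\sigma^2).$$
Since $G_2/G_1-\rho'/\rho=g''/(2g')$, we get $a_1/a_{-1}=1+\sigma g''/g'+O(\sigma^2)$. Hence $\xi=-\sigma^2W_1g''/2+O(\sigma^3)$. Now (13) gives (P) with $q=3$ and $c_p=C_1W_1/(2C_0)$. ∎

**Proof of Theorem 1.** The first two parts are written for general $d$. Put $\epsilon_n=\sigma^q+N^{-1/2}$, and recall that $\mathcal E_n=\int_{\mathcal X}|g|\rho\,\mathbb P(\text{the prediction at }x\text{ is not }\operatorname{sgn}g(x))\,dx$.

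*Away from $S$.* We claim that for some $c,C$ and all large $n$, the prediction equals $\operatorname{sgn}g(x)$ whenever $|g(x)|\ge C\sigma^q$ and $Z\le c|g(x)|$. Otherwise, after flipping labels if necessary, there is a sequence with $g(x)>0$, $\sigma^q+Z=o(g(x))$ and $f(0)\le0$. There are three cases.

- If $g(x)/\sigma\to\infty$, this contradicts Lemma 5(i).
- If $g(x)/\sigma$ has a finite positive limit, it contradicts Lemmas 5(ii) and 3(ii), or Lemma 6 when $p=1$.
- If $g(x)/\sigma\to0$, the sequence is critical and $\Gamma\sim\rho(x_*)\varepsilon$. This contradicts (P).

By Lemma 4, the error probability is therefore at most $CN^{-2}g(x)^{-4}$ when $|g(x)|\ge C\sigma^q$. Since $|g|\asymp\operatorname{dist}(\cdot,S)$, for large $R$ the points farther than $R\epsilon_n$ from $S$ contribute at most $C\epsilon_n^2/R^2$ to $\mathcal E_n$.

*Near $S$.* Pass to a subsequence on which $\sigma^q/\epsilon_n\to\vartheta\in[0,1]$. Fix $x_*\in S$ and $t\in\mathbb R$, and let $x=x_*+t\epsilon_n\nabla g/|\nabla g|$. By Lemmas 4 and 5, $Z=O_P(\epsilon_n)=o_P(\sigma)$ and $\ell(\kappa)=\zeta(\kappa)+o_P(\epsilon_n)$. Lindeberg's theorem shows that $\sqrt N\zeta(\kappa)$ is asymptotically normal with variance $\rho\int\kappa^2$. Therefore
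$$\frac\Gamma{\rho\,\epsilon_n}\Rightarrow|\nabla g|\,t+X,$$
where $X$ is normal with mean $\vartheta b$ and variance $(1-\vartheta)^2\rho^{-1}\int\kappa^2$.

For any fixed $C,c$ and large $n$, (P) gives $f(0)\Gamma>0$ on the event $\{Z\le C\epsilon_n,\ |\Gamma|\ge c\epsilon_n\}$. So, for all but at most two values of $t$, the error probability tends to $\mathbb P(t(|\nabla g|t+X)<0)$. Apply dominated convergence in normal coordinates on $|t|\le R$, and then let $R\to\infty$:
$$\frac{\mathcal E_n}{\epsilon_n^2}\to\int_S\int_{\mathbb R}\rho|\nabla g|\,|t|\,\mathbb P\big(t(|\nabla g|t+X)<0\big)\,dt=\int_S\frac{\rho\,\mathbb EX^2}{2|\nabla g|}.$$
This proves (3).

*The best rate.* Let $d=1$. Along subsequences with $n\sigma^3\to\infty$, the claims follow from (3). Suppose instead that $n\sigma^3$ is bounded. Put $t_n=\min(c,N^{-1/2})$, so that $\sigma=O(t_n)$.

Take $x$ with $0<g(x)\le t_n$, and flip the labels in its window. This replaces $f$ by $-f$, and changes the law of the sample by a Kullback–Leibler divergence of $O(Nt_n^2)=O(1)$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathbb P(f(0)\le0)+\mathbb P(f(0)<0)\ge c$. It follows that $\mathcal E_n\ge ct_n^2\ge cn^{-2/3}$, which is slower than all the stated rates. ∎

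## 4 Exact Excess Risk in Higher Dimensions

Let $\nu=\nabla g/|\nabla g|$, so that $\operatorname{div}\nu$ is the sum of the principal curvatures of $S$. Now $\int_S$ denotes the surface integral.

**Theorem 9.** *Let $d\ge2$ and assume A0–A3. For $p=2$ assume also that $n\sigma^{d+2+4/(d+1)}\to\infty$. Then (3) holds with $q=2$ in the following cases, where $z^2=3/(d+4)$ and $\int\kappa=1$.*

| $p$ | $d$ | $\kappa$ proportional to | $b$ |
|---|---|---|---|
| 1 | any | $1$ | $\Delta g/(2d+4)$ |
| 2 | any | $1-u_1^2$ | $\frac1{2\rho}\int\kappa\,u^\top\nabla^2G\,u$ |
| 3 | $\le7$ | $z^2-u_1^2$ | $\lvert\nabla g\rvert\operatorname{div}\nu/(2d+2)$ |
| 4 | $\le7$ | $(z^2-u_1^2)^2$ | $\frac1{2\rho}\int\kappa\,u^\top\nabla^2G\,u$ |

**Discussion of Theorem 9.** The bandwidth $\sigma\asymp n^{-1/(d+4)}$ is allowed in all four cases and gives $\mathcal E_n\asymp n^{-4/(d+4)}$.

For $p=1$, the bias contains no derivative of $\rho$. So the classifier studied in [1] is design adaptive, exactly as local linear regression is [8]. Passing to $p=2$ destroys this property.

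For $p=3$, the curve or surface $g+\sigma^2b=0$ lies at normal displacement $-\sigma^2\operatorname{div}\nu/(2d+2)$ from $S$, to leading order. This depends only on the shape of $S$. A compact hypersurface cannot have zero mean curvature everywhere. So the fourth order accuracy of the cubic SVM is lost for *every* distribution that satisfies A0 and A1.

## 5 Proof of Theorem 9

Only (P) remains to be checked. Lemmas 6 and 7 give it for $p=1$ and $p=4$.

**The case $p=2$.** The proof of (3) uses (P) for only two kinds of critical sequences: those with $\sigma^2+Z=o(|g(x)|)$, and those with $\varepsilon=O(\epsilon_n)$. Let $\Gamma\ge c\varepsilon$ and
$$f\to f_\infty=u_1+\beta(1-u_1^2)+u_\perp^\top Au_\perp .$$
Inequality (9) holds for every $\beta_0\in(0,1/2)$.

For the first kind, $\ell_2(h)=G(x)\big(\int h+o(\|h\|)\big)$. So (9) gives $\int f_\infty\ge\frac12\int(1-u_1^2)$. The constraint $f_\infty\le1$ near $e_1$, along the axis and along the sphere, gives $\beta\le\frac12$ and $A\preceq(\frac12-\beta)I$. Therefore
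$$f_\infty\le u_1+\tfrac12(1-u_1^2)-(\tfrac12-\beta)(1-|u|^2).$$
Integrating shows that $\beta=1/2$, as required.

For the second kind, Lemma 7 applies once we show that $A=0$. The set $\{F>1\}$ is a cap $\{u_1>1-\delta\}$ whose volume is of order $\sigma$. So $\delta\asymp\sigma^{2/(d+1)}$, and the extra bandwidth condition gives $\varepsilon=o(\sigma\delta)$.

The integrand in (9) is at least $(1-f)_+$ on this cap, and at least $(f-1)_+$ just below it. On the box $\frac12<a<2$, $|v|<\frac12$, put
$$Q(a,v)=\big(f(1-\delta a,\sqrt\delta\,v)-1\big)/\delta .$$
Then (9) gives
$$\int_{a<1}Q_-+\int_{a>1}Q_+=O\big(\varepsilon/(\sigma\delta)\big)\to0 .$$
Also $Q=Q_0+Q_1\cdot v-(1-2\beta)a+v^\top Av+o(1)$ for some coefficients $Q_0,Q_1$. Every limit of $Q/(1+|Q_0|+|Q_1|)$ is nonnegative for $a<1$ and nonpositive for $a>1$, so it vanishes on $a=1$. If $|Q_0|+|Q_1|\to\infty$, the limit would be a nonzero affine function of $v$ alone, which is impossible. So these coefficients stay bounded, and vanishing on $a=1$ forces $A=0$.

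**The case $p=3$.** Here $f\to T$, and $T'$ is a positive multiple of $\psi(t)=1-t^2/z^2$. The cubics that vanish on both slices $u_1=\pm z$ are the products of $\psi(u_1)$ with an affine function. Fix a complement $\mathcal C$ of this subspace in $\mathcal P$. By the inverse function theorem,
$$f=T(v)+e,\qquad v=u_1+a(u),$$
with $a$ affine, $e\in\mathcal C$ and $a,e\to0$. Since $2z>1$, eventually $|T(v)|\le1$ on $B$.

We claim that $\|e\|=O(\sigma^2)$. Otherwise, along a subsequence, $\|e\|/\sigma^2\to\infty$ and $e/\|e\|\to e_\infty\in\mathcal C$. If $e_\infty$ were positive somewhere on the slice $u_1=z$, then $\{f>1\}$ would have volume at least $c\|e\|^{1/2}$, contradicting Lemma 5. So $e_\infty\le0$ on that slice, and similarly $e_\infty\ge0$ on the opposite one. It does not vanish on both, so $L_0(e_\infty)<0$ by the identity in (5). On the other hand $\chi_fe\ge0$, so (6) with $h=e/\|e\|$ gives $L_0(e_\infty)\ge0$. This contradiction proves the claim.

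Use the affine coordinates $(v,u_\perp)$. For fixed $u_\perp$, the set of $v$ near $\pm z$ where $\pm f>1$ is empty or is an interval within $O(\sigma)$ of $\pm z$. Equating the values of $f$ at its two ends shows that its midpoint is $\pm z+O(\sigma^2)$. The boundary of $B$ cuts this interval only for $u_\perp$ in a set of measure $O(\sigma)$.

Now take $h=\psi(v)a'$, with $a'$ affine and $\|a'\|\le1$. On each such interval, $h\rho_\pm$ is a multiple of $v\mp z$ up to $O(\sigma^2)$. So the left side of (6) is $O(\sigma^3)$. We have $\psi(v)=\psi(u_1)-(2u_1a+a^2)/z^2$, and $L_0(\psi(u_1)a')=0$ by (5). Thus (6) becomes
$$\frac{2\tau}{z^2}\int u_1^2\,aa'=\ell_1\big(\psi(u_1)a'\big)+O\big(\sigma\|a\|^2+\varepsilon\|a\|+\sigma^3\big).$$
Taking $a'=a/\|a\|$ gives $\|a\|=O(\varepsilon/\sigma)$. Taking $a'=1$ then gives
$$\frac{2\tau}{z^2}\,a(0)\int u_1^2=\ell_1(\kappa)\int\psi+o(\varepsilon),\qquad\int\psi=W_0>0 .$$

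By (2), $\int\kappa u_1^2=0$. For $i\ge2$ the slice average of $u_i^2$ is $(1-u_1^2)/(d+1)$, so $\int\kappa u_i^2=1/(d+1)$. On $S$ we have $\sum_{i\ge2}\partial_i^2G=\rho|\nabla g|\operatorname{div}\nu$. Hence (7) gives $\ell_1(\kappa)=\Gamma+o(\varepsilon)$.

It follows that $a(0)$ has the sign of $\Gamma$ and $|a(0)|\ge c\varepsilon/\sigma\ge c\sigma$. Since $f(0)=T(a(0))+O(\sigma^2)$, (P) holds. ∎

## 6 Discussion and Open Problems

The analogy between LSVMs and local polynomial regression is exact at degree one, but raising the degree does not bring the steady gains it brings for least squares. Three questions remain open.

First, for $d\ge2$ we have not treated $p\ge5$, nor $p=3,4$ with $d\ge8$. The restriction on $d$ marks a real change in the limiting problem: at $d=8$ the extremal cubic acquires a new contact, $T(1)=-1$.

Second, the $\sigma^3$ bias comes from the ends of the window. Its exponent should change for smoothing kernels that vanish there.

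Third, our lower bounds concern the weak regularization of A2. A larger penalty damps the terms of high degree, and we do not know the exact risk in that regime.
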